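\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A Short Proof of Consistency for the Sieve ROC Estimator with Interval Censored Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-dependent receiver operating characteristic (ROC) curve measures how well a marker predicts an event. For interval censored event times, Wu, Wang, Lin, Jia and Owzar estimated this curve and the area under it by spline sieve maximum likelihood, and proved consistency by empirical process methods. We give an elementary proof of their theorem. It rests on the strong law of large numbers, the Arzel\`a--Ascoli theorem and the inequality between arithmetic and geometric means. The proof yields almost sure convergence, uniformly over the supports of the observation times, and shows that one of the four original regularity conditions is unnecessary.
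\end{abstract}

\noindent\textbf{\textit{Keywords:}} Interval censoring; ROC curve; Sieve estimation; Strong consistency

\section{Introduction}

A marker $M$ is useful for predicting an event time $T$ if it separates the subjects who fail by a given time from those who do not. The time-dependent ROC curve of \cite{heagerty} and the area under it (AUC) quantify this separation. When subjects are examined only at clinic visits, $T$ is interval censored, and it may be unknown to which of the two groups a subject belongs.

Estimators for this situation have been developed by \cite{lima}, \cite{jacqmin}, \cite{diaz} and \cite{wucook}, among others. \cite{wu}, building on \cite{wuzhang}, fit the joint distribution of $(T,M)$ by maximum likelihood over a spline sieve and substitute the fit into the definition of the curve. Their Theorem 1 says that, at each time in the support of an observation time, the fitted curve converges uniformly in probability and the fitted AUC is consistent.

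Their proof, the only one known to us, has four stages. Bracketing numbers of Sobolev classes show that the log likelihoods form a Glivenko--Cantelli class and a Donsker class. A quadratic lower bound for the Kullback--Leibler divergence, combined with a spline approximation lemma of \cite{wuzhang}, gives convergence in $L_2$. The argument of a second lemma of that paper improves this to uniform convergence. Finally, the inverse of the fitted false positive rate is shown to converge uniformly.

Here we replace the first three stages by one observation. The fitted densities of the data are equicontinuous, and the likelihood inequality forces each of their uniform limit points to have Hellinger distance zero from the true density. Uniform convergence follows at once, with no entropy bound, quadratic lower bound or comparison of norms. The fourth stage disappears because the true ROC curve is Lipschitz. We also construct the required approximating spline explicitly, so that no result of \cite{wu} or \cite{wuzhang} is used.

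The tools are classical, and our contribution is to show that they suffice for this theorem. Consistency by compactness goes back to \cite{wald}; for sieves see \cite{geman} and especially \cite{gallant}, whose sieves also lie in a fixed compact set. Fixing a sample path and identifying subsequential limits is the method of \cite{jewell} for mixtures, and of \cite{gw} and \cite{schick} for interval censoring. Passing from the likelihood to the Hellinger distance through the square root of a likelihood ratio is familiar from \cite{geer}. The approximating spline is Schoenberg's \citep[Chapter XI]{deboor}.

Section 2 defines the estimators, and Section 3 comments on the scope of the argument. The formal statements and their proofs occupy the last two sections.

\section{Methods}

\subsection{The Likelihood and the Plug-in Estimators}

Let $(T,M)$ take values in $[0,\tau_t]\times[0,\tau_m]$, and let the observation times $U<V$ be independent of $(T,M)$. Put $\Delta=1$, $2$ or $3$ according as $T\le U$, $U<T\le V$ or $T>V$. The data $X_1,\dots,X_n$ are independent copies of $X=(U,V,M,\Delta)$.

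The parameter is a pair $\theta=(G,G_2)$. It determines the joint distribution function of $(T,M)$ and the marginal distribution function of $M$ through
\[
F(t,m)=\int_0^m G(t,y)\,dy,\qquad F_2(m)=\int_0^m G_2(y)\,dy .
\]
An observation $x=(u,v,m,\delta)$ has likelihood
\begin{equation}\label{like}
L(\theta;x)=
\begin{cases}
G(u,m), & \delta=1,\\
G(v,m)-G(u,m), & \delta=2,\\
G_2(m)-G(v,m), & \delta=3.
\end{cases}
\end{equation}
The true and false positive rates at time $t$ are
\begin{equation}\label{rates}
\TP_t(m)=1-\frac{F(t,m)}{F(t,\tau_m)},\qquad
\FP_t(m)=1-\frac{F_2(m)-F(t,m)}{1-F(t,\tau_m)},
\end{equation}
and
\[
\ROC_t(p)=\TP_t\{\FP_t^{-1}(p)\},\qquad \AUC_t=\int_0^1\ROC_t(p)\,dp .
\]
We take $\FP_t^{-1}(p)$ to be the least $m$ with $\FP_t(m)=p$. A fitted distribution may have mass less than one, and then $\FP_t(\tau_m)>0$; for $p<\FP_t(\tau_m)$ we put $\FP_t^{-1}(p)=\tau_m$. A subscript $0$ marks quantities computed from the true parameter $\theta_0=(G_0,G_{0,2})$, and a hat marks those computed from the estimator $\hat\theta_n=(\hat G_n,\hat G_{n,2})$.

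\subsection{The Spline Representation}

We need the following basic facts \citep[Chapters IX and X]{deboor}. For knots
\[
0=x_1=\dots=x_r<x_{r+1}<\dots<x_N<x_{N+1}=\dots=x_{N+r}=\tau,
\]
the B-splines $B_1^r,\dots,B_N^r$ of order $r$ are nonnegative and sum to one on $[0,\tau]$, and $B_j^r$ vanishes outside $[x_j,x_{j+r}]$. For $r\ge2$ they are continuous, and between knots
\begin{equation}\label{deriv}
\Big(\sum_{j=1}^N c_jB_j^r\Big)'=\sum_{j=2}^N\frac{(r-1)(c_j-c_{j-1})}{x_{j+r-1}-x_j}\,B_j^{r-1}.
\end{equation}
Here $B_2^{r-1},\dots,B_N^{r-1}$ are the B-splines of order $r-1$ for the same knots with the first and last removed.

\cite{wu} model $F$ and $F_2$ by splines of order $l$. They use knots $(\xi_j)_{j=1}^{p_n+l}$ on $[0,\tau_t]$ and $(\eta_k)_{k=1}^{q_n+l}$ on $[0,\tau_m]$, both of the form above. Differentiating in $m$ by (\ref{deriv}) turns their equations (3)--(5) into the equivalent model
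\begin{equation}\label{spline}
G(t,m)=\sum_{j=1}^{p_n}\sum_{k=2}^{q_n}a_{j,k}B_j^{(1),l}(t)B_k^{(2),l-1}(m),\qquad
G_2(m)=\sum_{k=2}^{q_n}b_kB_k^{(2),l-1}(m),
\end{equation}
where the superscripts $(1)$ and $(2)$ refer to the two knot sequences, subject to
\begin{equation}\label{cons}
0=a_{1,k}\le a_{2,k}\le\dots\le a_{p_n,k}\le b_k\ \text{ for all }k,
\qquad \int_0^{\tau_m}G_2(m)\,dm\le1 .
\end{equation}
These constraints make $G$ nondecreasing in $t$ with $0\le G\le G_2$, so that $L(\theta;\cdot)\ge0$. The theorem concerns the maximizer of the likelihood over a subclass $\Theta_n$ with bounded derivatives, which is specified below.

\section{Concluding Remarks}

The consistency argument uses three properties of the sieve. Its likelihoods are subprobability densities, they are uniformly bounded and equicontinuous, and some sequence of them tends uniformly to the true density. The argument therefore applies to any choice of the constants defining $\Theta_n$ for which the last property holds; the original proof needs that property too. Second derivatives and the spacing of the knots appear only in Lemma \ref{lem:2}, where we check that our approximating spline belongs to the class of \cite{wu}. The knots may depend on the data, and their number may grow at any rate.

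The bounds on first derivatives are essential to our argument. Like the original theorem, Theorem \ref{thm:1} makes no claim about the maximizer under (\ref{cons}) alone.

\section*{Asymptotic Properties}

\subsection*{Regularity Conditions}

We keep the labels of \cite{wu}.
\begin{itemize}
\item[C1.] For some $c>0$, $\partial G_0/\partial t\ge c$ on $[0,\tau_t]\times[0,\tau_m]$.
\item[C2.] For some $s\ge1$, the functions $G_0$ and $G_{0,2}$ are $s$ times continuously differentiable on $[0,\tau_t]\times[0,\tau_m]$ and $[0,\tau_m]$, respectively.
\item[C3.] There are constants $\tau_0>0$ and $0<\tau_1<\tau_2<\tau_t$ such that $\tau_1\le U$ and $U+\tau_0\le V\le\tau_2$.
\end{itemize}
Their condition C4, a lower bound on the density or mass function of $(U,V)$, will not be needed.

The sieve $\Theta_n$ consists of the pairs (\ref{spline}) that satisfy (\ref{cons}), with $G$ restricted to $R=[\tau_1,\tau_2]\times[0,\tau_m]$ (this accounts for their T1 and T2), under the following further conditions.
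\begin{itemize}
\item[T3.] $G$ and its partial derivatives of order at most $\min(s,2)$ are bounded in absolute value by $K$ on $R$.
\item[T4.] $G_2$ and $|G_2'|$ are bounded by $K$.
\item[T5.] In each knot sequence, the largest gap between consecutive distinct knots is at most $\rho$ times the smallest.
\item[T6.] The three expressions in (\ref{like}) are at least $\kappa$ whenever $\tau_1\le u$, $u+\tau_0\le v\le\tau_2$ and $0\le m\le\tau_m$.
\end{itemize}
Derivatives of splines are taken between knots. As is implicit in the original, $p_n,q_n\to\infty$, the ratio $\rho\ge 1$ is fixed, and $l\ge3$, so that $G$ and $G_2$ are continuous. For $s\ge2$ this is the class of \cite{wu}. Their proof requires $\theta_0$ to have bounded second derivatives; writing $\min(s,2)$ in T3 lets us include $s=1$ as well.

The original result asserts that a suitable class exists and leaves its constants unspecified. We allow any $K\ge K_0$ and any $\kappa\in[0,\kappa_0]$, where $K_0<\infty$ and $\kappa_0>0$ are given in Lemma \ref{lem:2}. Then $\Theta_n$ is nonempty for large $n$. Its coefficients form a compact set, so $\prod_{i=1}^nL(\theta;X_i)$ attains its maximum on $\Theta_n$. Let $\hat\theta_n$ be any measurable choice of maximizer, and let $\mathcal T$ be the union of the supports of $U$ and $V$.

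\begin{lem}\label{lem:1}
Under C1--C3, with probability one, $\hat G_n\to G_0$ uniformly on $\mathcal T\times[0,\tau_m]$ and $\hat G_{n,2}\to G_{0,2}$ uniformly on $[0,\tau_m]$.
\end{lem}

\begin{thm}\label{thm:1}
Under C1--C3, with probability one,
\[
\sup_{t\in\mathcal T}\sup_{p\in[0,1]}\big|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)\big|\to0
\quad\text{and}\quad
\sup_{t\in\mathcal T}\big|\widehat{\AUC}_{n,t}-\AUC_{0,t}\big|\to0 .
\]
\end{thm}

In particular, both errors tend to zero in probability at each $t\in\mathcal T$. This is Theorem 1 of \cite{wu}.

\section*{Technical Proofs}

Write $\|\cdot\|$ for the supremum norm, and put $c_0=c\min(\tau_0,\tau_1,\tau_t-\tau_2)$. Since $G_0(0,m)\ge0$ and $G_0(\tau_t,m)=G_{0,2}(m)$, integrating C1 in $t$ gives
\begin{equation}\label{pos}
G_0(t,m)\ge c_0,\qquad G_0(v,m)-G_0(u,m)\ge c_0,\qquad G_{0,2}(m)-G_0(t,m)\ge c_0
\end{equation}
for all $m$ and all $t,u,v\in[\tau_1,\tau_2]$ with $v-u\ge\tau_0$.

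\bigskip
\noindent{\em\underline{Proof of Theorem \ref{thm:1}}}

\medskip
By (\ref{pos}), the true denominators in (\ref{rates}) are at least $c_0\tau_m$ for $t\in\mathcal T$. Lemma \ref{lem:1} and integration in $m$ therefore show that, almost surely, the fitted rates are defined for large $n$ and
\[
\epsilon_n=\sup_{t\in\mathcal T}\max\Big\{\big\|\widehat{\TP}_{n,t}-\TP_{0,t}\big\|,\ \big\|\widehat{\FP}_{n,t}-\FP_{0,t}\big\|\Big\}\to0 .
\]
Also by (\ref{pos}), $\FP_{0,t}$ decreases from $1$ to $0$ with derivative at most $-c_0$, while $|\TP_{0,t}'|\le\|G_0\|/(c_0\tau_m)$. Hence $\ROC_{0,t}$ is Lipschitz with constant $C=\|G_0\|/(c_0^2\tau_m)$.

Given $t\in\mathcal T$ and $p\in[0,1]$, let $m=\widehat{\FP}_{n,t}^{-1}(p)$. Either $\widehat{\FP}_{n,t}(m)=p$, or else $m=\tau_m$ and $\FP_{0,t}(m)=0\le p<\widehat{\FP}_{n,t}(m)$. In both cases $|\FP_{0,t}(m)-p|\le\epsilon_n$. Since $\TP_{0,t}(m)=\ROC_{0,t}\{\FP_{0,t}(m)\}$,
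\begin{align*}
\big|\widehat{\ROC}_{n,t}(p)-\ROC_{0,t}(p)\big|
&\le\big|\widehat{\TP}_{n,t}(m)-\TP_{0,t}(m)\big|+\big|\ROC_{0,t}\{\FP_{0,t}(m)\}-\ROC_{0,t}(p)\big|\\
&\le(1+C)\epsilon_n .
\end{align*}
Integrating over $p$ gives the same bound for the AUC. \hfill$\square$

\bigskip
\noindent{\em\underline{Proof of Lemma \ref{lem:1}}}

\medskip
Let $\mathcal S$ be the support of $(U,V)$. On the compact set $\mathcal X=\mathcal S\times[0,\tau_m]\times\{1,2,3\}$, let $\mu$ be the product of the law of $(U,V)$, Lebesgue measure and counting measure. This finite measure is positive on every nonempty relatively open subset of $\mathcal X$. By the independence of $(U,V)$ and $(T,M)$, the law $P$ of $X$ has $\mu$-density $L_0=L(\theta_0;\cdot)$. This density is continuous by C2 and at least $c_0$ by (\ref{pos}).

Write $\Pn f=n^{-1}\sum_{i=1}^nf(X_i)$. With probability one,
\begin{equation}\label{slln}
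\Pn f\to\int fL_0\,d\mu\quad\text{for every continuous $f$ on $\mathcal X$.}
\end{equation}
Indeed, the strong law gives this for the countably many polynomials with rational coefficients, and these are uniformly dense among the continuous functions \citep[cf.][]{varadarajan}. Fix a sample path on which (\ref{slln}) holds. The rest of the proof is deterministic.

Put $\hat L_n=L(\hat\theta_n;\cdot)$ and $L_n=L(\theta_n;\cdot)$, where $\theta_n\in\Theta_n$ is the approximation of $\theta_0$ in Lemma \ref{lem:2} below. Then $L_n\to L_0$ uniformly, so $L_n\ge c_0/2$ for large $n$. The inequality between arithmetic and geometric means and the definition of $\hat\theta_n$ give
\begin{equation}\label{amgm}
\Pn\sqrt{\hat L_n/L_n}\ \ge\ \bigg\{\prod_{i=1}^n\frac{\hat L_n(X_i)}{L_n(X_i)}\bigg\}^{1/(2n)}\ \ge\ 1 .
\end{equation}

By T3 and T4, the $\hat L_n$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence converging uniformly on $\mathcal X$ to a continuous function $L_*\ge0$. The three cases of (\ref{like}) sum to $G_2(m)$, so (\ref{cons}) gives $\int\hat L_n\,d\mu\le1$, and hence $\int L_*\,d\mu\le1$. Along this subsequence $(\hat L_n/L_n)^{1/2}\to(L_*/L_0)^{1/2}$ uniformly. Thus (\ref{slln}) and (\ref{amgm}) give $\int\sqrt{L_*L_0}\,d\mu\ge1$, and
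\[
\int\big(\sqrt{L_*}-\sqrt{L_0}\big)^2d\mu=\int L_*\,d\mu+1-2\int\sqrt{L_*L_0}\,d\mu\le0 .
\]
The integrand is continuous, so $L_*=L_0$ everywhere on $\mathcal X$. As the subsequence was arbitrary, $\hat L_n\to L_0$ uniformly on $\mathcal X$.

Finally, the partial sums of (\ref{like}) over $\delta$ are $G(u,m)$, $G(v,m)$ and $G_2(m)$, so the estimates of these converge uniformly on $\mathcal S\times[0,\tau_m]$. Since $\mathcal S$ is compact, its two projections are the supports of $U$ and $V$. \hfill$\square$

\begin{lem}\label{lem:2}
Under C1--C3 there are $K_0<\infty$ and $\kappa_0>0$ with the following property. If $K\ge K_0$ and $0\le\kappa\le\kappa_0$, then for all large $n$ there is $\theta_n=(G_n,G_{n,2})\in\Theta_n$, such that $G_n\to G_0$ uniformly on $R$ and $G_{n,2}\to G_{0,2}$ uniformly on $[0,\tau_m]$.
\end{lem}

\noindent{\em\underline{Proof of Lemma \ref{lem:2}}}

\medskip
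Consider knots $(x_j)$ as in Section 2.2, of order $2\le r\le l$, that satisfy T5 and have largest gap $h$. Schoenberg's operator is
\[
Sf=\sum_{j=1}^Nf(x_j^*)B_j^r,\qquad x_j^*=\frac{x_{j+1}+\dots+x_{j+r-1}}{r-1}.
\]
The value $Sf(x)$ is a weighted average of values of $f$ at points within $lh$ of $x$. Moreover, with $A=2l\rho$,
\begin{equation}\label{stable}
\|(Sf)^{(i)}\|\le A\|f^{(i)}\|\qquad\text{for $f\in C^i$ and $i=0,1,2$.}
\end{equation}
The case $i=0$ is clear. For $i=1$, note that $x_j^*-x_{j-1}^*=(x_{j+r-1}-x_j)/(r-1)\in(0,h]$. So (\ref{deriv}) and the mean value theorem give $(Sf)'=\sum_{j\ge2}f'(z_j)B_j^{r-1}$ with $z_j\in(x_{j-1}^*,x_j^*)$, an average of values of $f'$. For $i=2$, the left side of (\ref{stable}) is zero if $r=2$. If $r\ge3$, apply (\ref{deriv}) again. The differences $|f'(z_j)-f'(z_{j-1})|$ are at most $2h\|f''\|$ and the denominators are at least $h/\rho$, which proves (\ref{stable}).

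Let $S_1$ be this operator in the variable $t$ for the basis $B_j^{(1),l}$, and $S_2$ the operator in $m$ for the basis $B_k^{(2),l-1}$. Define
\[
G_n=\frac{S_1S_2G_0}{w_n},\qquad G_{n,2}=\frac{S_2G_{0,2}}{w_n},\qquad w_n=\int_0^{\tau_m}S_2G_{0,2}(m)\,dm .
\]
The largest gaps tend to zero, by T5 and $p_n,q_n\to\infty$. By uniform continuity, therefore, $w_n\to1$, and $G_n\to G_0$ and $G_{n,2}\to G_{0,2}$ uniformly.

It remains to check that $(G_n,G_{n,2})\in\Theta_n$ for large $n$. The function $G_{n,2}$ has integral one. The coefficients are $a_{j,k}=G_0(\xi_j^*,\eta_k^*)/w_n$ and $b_k=G_{0,2}(\eta_k^*)/w_n$. They are ordered as in (\ref{cons}), because $G_0$ increases in $t$ and $0\le G_0\le G_{0,2}$. Since $\xi_1^*=0$, we have $a_{1,k}=0$ unless $T$ has an atom at zero. In that case reset $a_{1,k}$ to zero, which leaves $G_n$ unchanged on $R$ once $\xi_{l+1}<\tau_1$. Thus (\ref{cons}) holds.

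By (\ref{pos}) and uniform convergence, T6 holds for large $n$ with $\kappa_0=c_0/2$. Each of $S_1$ and $S_2$ commutes with differentiation in the other variable, so using (\ref{stable}) once in each variable gives
\[
\big\|\partial_t^i\partial_m^kS_1S_2G_0\big\|\le A^2\big\|\partial_t^i\partial_m^kG_0\big\|,\qquad i+k\le\min(s,2).
\]
The bound (\ref{stable}) also applies directly to $S_2G_{0,2}$. Let $D$ bound $G_0$, $G_{0,2}$ and their derivatives of order at most $\min(s,2)$ in absolute value. Then T3 and T4 hold with $K_0=2A^2D$ as soon as $w_n\ge1/2$. \hfill$\square$

\end{document}
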